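\documentclass[aps,nofootinbib,tightenlines,10pt]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Gor}{\mathcal{G}^{\mathrm{or}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{The Cost of Recovery with Entanglement and One-Way Communication is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta and Tomamichel [IEEE Trans.~Inf.~Theory 62(4):1758, 2016] showed that the fidelity of recovery (FoR) is a multiplicative semi-definite program, and rederived the Fawzi-Renner bound by estimating how much a message from the purifying system can increase it. We ask for the exact asymptotic value of such a message, when it is sent one way and shared entanglement is free. We prove that no algorithm can determine it. First, the optimal rate for converting copies of one state into copies of another cannot be approximated within any additive constant. This holds already for visible compression of a memoryless pure-state source, with pure-state side information that the decoder may consume. Second, for recovering $\rho_{ABC}$ from $\rho_{BC}$, where the optimal rate is the conditional quantum mutual information (CQMI), the strong converse exponent is uncomputable at every fixed positive rational rate. If the rate is part of the input, the exponent cannot be approximated within any constant factor. We also optimize over channels acting on the conditioning system. For the CQMI this gives the quantum intrinsic information, which we show to be uncomputable for mixed, and even classical, states. For the FoR we give convergent semi-definite programs, so that the geometric squashed entanglement is computable. The negative results build on $\mathrm{MIP}^*=\mathrm{RE}$.
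\end{abstract}

\maketitle

\section{Introduction}

For a state $\rho_{ABC}$ of three finite-dimensional systems, consider the conditional quantum mutual information (CQMI), $I(A\!:\!B|C)_\rho:=H(A|C)_\rho-H(A|BC)_\rho$. Fawzi and Renner~\cite{FR} proved that
\begin{align}\label{eq:FR}
I(A\!:\!B|C)_\rho\geq-\log F(A;B|C)_\rho\,,\qquad
F(A;B|C)_\rho:=\max_{\Gamma_{C\to AC}}F\big(\rho_{ABC},\Gamma(\rho_{BC})\big)\,,
\end{align}
where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and $\Gamma$ ranges over channels. The maximum is called the fidelity of recovery (FoR)~\cite{SW}. Berta and Tomamichel~\cite{BT} extended it to an arbitrary target $\rho_{RO}$ and input $\sigma_{RS}$,
\begin{align}\label{eq:FoR}
F(\rho_{RO}\|\sigma_{RS}):=\max_{\Gamma_{S\to O}}F\big(\rho_{RO},\Gamma(\sigma_{RS})\big)\,,
\end{align}
and showed that this semi-definite program (SDP) is multiplicative. Following Brand\~ao {\it et al.}~\cite{BHOS}, they then obtained~\eqref{eq:FR} from two facts about a helper who holds the purifying system and shares entanglement with the recovering party. A message of $I(A\!:\!B|C)_\rho$ bits per copy allows almost perfect recovery, by state redistribution~\cite{DY}. On the other hand, each bit at most doubles the fidelity.

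The two sides of~\eqref{eq:FR} are thus the end points of a single curve. Let $F_M(\rho\|\sigma)$ be the best fidelity in~\eqref{eq:FoR} when the helper sends one of $M$ messages (Definition~\ref{def:FM}). The \emph{cost of recovery} and the \emph{strong converse exponent} are
\begin{align}
r^*(\rho\|\sigma)&:=\inf\Big\{r\geq0:\ \lim_{n\to\infty}F_{\lfloor2^{nr}\rfloor}(\rho^{\otimes n}\|\sigma^{\otimes n})=1\Big\}\,,\label{eq:rate}\\
E_r(\rho\|\sigma)&:=\lim_{n\to\infty}-\frac1n\log F_{\lfloor2^{nr}\rfloor}(\rho^{\otimes n}\|\sigma^{\otimes n})\,.\label{eq:exp}
\end{align}
We write $E_r(A;B|C)_\rho:=E_r(\rho_{ABC}\|\rho_{BC})$. This curve starts at $E_0=-\log F(A;B|C)_\rho$ by multiplicativity, and reaches zero exactly at $r=I(A\!:\!B|C)_\rho$~\cite{DY,GBT}. George, Berta and Tomamichel~\cite{GBT} recently found the corresponding curve for non-signalling assistance with free backward communication. It is given by a R\'enyi CQMI that interpolates between the two sides of~\eqref{eq:FR}, and they show that entanglement attains it for state merging and splitting. It is natural to look for similar formulas for~\eqref{eq:rate} and~\eqref{eq:exp} in general.

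We prove that there are no computable ones. Our hard instances are \emph{pure-state sources},
\begin{align}\label{eq:source}
\sigma_{RS}=\sum_zP(z)\proj z_R\otimes\proj{\xi_z}_S\,,\qquad
\rho_{RO}=\sum_zP(z)\proj z_R\otimes\proj{\phi_z}_O\,.
\end{align}
Here the sender knows $z$, while the receiver holds $\xi_z$ and has to produce $\phi_z$. The cost is an entropy if there is no side information~\cite{RSP}, and a conditional entropy if the $\phi_z$ are orthonormal~\cite{DW}. After some preparation (Section~\ref{sec:def}), we encode nonlocal games into such sources (Section~\ref{sec:games}). We deduce that no algorithm approximates $r^*$ within any additive constant (Section~\ref{sec:rate}). We then show that the exponent of any pair with $\rho_R=\sigma_R$ is, up to the constant $2$, a limit of tripartite exponents. Consequently, for every fixed $L>2$ it is undecidable, given $\rho_{ABC}$ and $r$, whether
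\begin{align}
E_r(A;B|C)_\rho\leq2\qquad\text{or}\qquad E_r(A;B|C)_\rho\geq L\,,
\end{align}
although both end points of the curve are easy to compute (Section~\ref{sec:exp}). Finally, the FoR and the CQMI part ways when the conditioning system of a mixed state is optimized: the former stays computable and the latter does not (Section~\ref{sec:squash}). Our results do not cover feedback that precedes the helper's message, nor the squashed entanglement itself.

The undecidability comes from $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY}, and the exponential decay from the parallel repetition theorem of Dinur, Steurer and Vidick~\cite{DSV}. Games have been built into multiple access channels, whose two senders are separated from the outset~\cite{LALS}. The difficulty here is that there is a single sender, who knows the whole source and talks to the receiver at a positive rate. The closest earlier ideas are the use of remote state preparation in zero-error source coding~\cite{BBLPS}, and the observation of Beigi and Gohari that Kochen-Specker sets separate quantum from classical conditioning~\cite{BG}.

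\section{Fidelity of Recovery with a Message}\label{sec:def}

All systems are finite-dimensional and logarithms are binary. A state is \emph{rational} if its matrix entries are rational. A function of states is \emph{computable} if some algorithm, given a rational state and a rational $\eps>0$, returns its value up to $\eps$.

\begin{definition}\label{def:FM}
Let $\rho_{RO}$ and $\sigma_{RS}$ be states with $\rho_R=\sigma_R$, and let $\sigma_{RSD}$ be a purification. A protocol with $M$ messages consists of a state $\Phi_{TT'}$, a POVM $\{\Lambda_m\}_{m=1}^M$ on the helper's systems $DT$, and channels $\Gamma_m$ from the receiver's systems $ST'$ to $O$. Its output is
\begin{align}
\tau_{RO}=\sum_m\Gamma_m\big(\tr_{DT}[\Lambda_m\,(\sigma_{RSD}\otimes\Phi_{TT'})]\big)\,.
\end{align}
We denote by $F_M(\rho\|\sigma)$ the supremum of $F(\rho_{RO},\tau_{RO})$ over all protocols.
\end{definition}

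Thus $F_1$ is the FoR. By teleportation and dense coding, a quantum message of dimension $d$ corresponds to $M=d^2$. The fidelity is evaluated on $RO$ only, as in the operational proof of~\eqref{eq:FR}. By Uhlmann's theorem, $F_M(\rho_{ABC}\|\rho_{BC})$ is also the optimal fidelity of state redistribution when the receiver may send one unrestricted message back after decoding.

\begin{lemma}\label{lem:basic}
We have $F_{MM'}\leq M'F_M$. The limit~\eqref{eq:exp} exists, and for $r'\geq r\geq 0$ and $k\in\mathbb N$,
\begin{align}
F_M(\rho^{\otimes n}\|\sigma^{\otimes n})&\leq2^{-nE_r(\rho\|\sigma)}\quad\text{whenever }M\leq2^{nr}\,,\label{eq:fekete}\\
E_{r'}(\rho\|\sigma)&\geq E_r(\rho\|\sigma)-(r'-r)\,,\label{eq:lip}\\
E_{kr}(\rho^{\otimes k}\|\sigma^{\otimes k})&=k\,E_r(\rho\|\sigma)\,.\label{eq:scale}
\end{align}
\end{lemma}

\begin{proof}
The first claim is the argument of~\cite{BHOS,BT}. If the receiver guesses a part of the message with $M'$ values, the new output dominates $\tau/M'$, and the fidelity is monotone and homogeneous. Product protocols show that $-\log F_{\lfloor2^{nr}\rfloor}(\rho^{\otimes n}\|\sigma^{\otimes n})$ is subadditive in $n$, and it is finite because $F_1>0$. Fekete's lemma gives the limit and~\eqref{eq:fekete}. The first claim gives~\eqref{eq:lip}, and passing to a subsequence gives~\eqref{eq:scale}.
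\end{proof}

\section{Nonlocal Games as Sources}\label{sec:games}

A game $\cG$ consists of a finite set of question pairs $x=(s_1,s_2)$ with positive rational probabilities $\mu(x)$, an alphabet $\Sigma$ of size $q$, and non-empty sets $\cA_x\subseteq\Sigma^2$ of accepted answers $a=(a_1,a_2)$. Its value $\val(\cG)$ is the supremum of the winning probability with finite-dimensional entanglement. For a state $\nu$ and self-adjoint $X,Y$ we write
\begin{align}
\langle X,Y\rangle:=\tr\big[\sqrt\nu\,X\sqrt\nu\,Y\big]\,.
\end{align}
This symmetric form is positive semi-definite, it is non-negative for $X,Y\geq0$, and $\langle1,1\rangle=1$. It is the expectation of $X^T\otimes Y$ in the canonical purification of $\nu$. A strategy is therefore the same as a state $\nu$ together with two families of POVMs on one space.

A \emph{perfect compatible strategy} consists of projective measurements $\{\Pi^{j,s}_b\}_{b\in\Sigma}$ on some $\mathbb C^d$, one for each player $j\in\{1,2\}$ and question $s$, with the following property. For every question pair $x$ the two factors in
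\begin{align}
\Pi_{xa}:=\Pi^{1,s_1}_{a_1}\,\Pi^{2,s_2}_{a_2}
\end{align}
commute, and $\Pi_{xa}=0$ unless $a\in\cA_x$. Its answer distribution is $p(a|x):=\tr[\Pi_{xa}]/d$. We use two known results.

\begin{lemma}\cite[Section 12]{JNVWY}\label{lem:mip}
There is an algorithm that maps each Turing machine to a game $\cG$. If the machine halts, then $\cG$ has a perfect compatible strategy. Otherwise $\val(\cG)\leq\frac12$.
\end{lemma}

The strategy is the value-one projective, consistent and commuting strategy of~\cite{JNVWY}, restricted to the support of the reduced state (see also~\cite{BCV}).\footnote{If some $\cA_x$ is empty, then the machine does not halt. In that case we substitute the game in which the first player has to guess a uniform bit given to the second.} In a \emph{projection game}, the questions and the first player's answer leave at most one accepted answer for the second player. We write $\cG^n$ for the game in which $n$ independent instances all have to be won.

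\begin{lemma}\cite{DSV}\label{lem:dsv}
There are constants $c_0,c_1>0$ such that every projection game satisfies $\val(\cG^n)\leq\big(1-c_0(1-\val(\cG))^{c_1}\big)^{n/2}$ for all $n$.
\end{lemma}

The usual oracularization $\Gor$ of $\cG$ is a projection game. The first player receives $x$ and answers $a\in\cA_x$. The second receives $y_j(x):=(j,s_j)$ for a uniform $j\in\{1,2\}$ and has to answer $a_j$. A crude form of its soundness is enough for us.

\begin{lemma}\label{lem:or}
If $\val(\cG)\leq\frac12$, then $\val(\Gor)\leq1-\frac1{64q}$.
\end{lemma}

\begin{proof}
Let $\{X^x_a\}$ and $\{Y^{j,s}_b\}$ lose $\Gor$ with probability $\eps$, and hence with probability at most $2\eps$ for each $j$. Set
\begin{align}
\bar X^x_b:=\sum_{a:\,a_1=b}X^x_a\,,\qquad \bar Y^x_b:=\sum_{b':\,(b,b')\in\cA_x}Y^{2,s_2}_{b'}\,,\qquad \Delta^x_b:=\bar X^x_b-Y^{1,s_1}_b\,.
\end{align}
Every POVM $\{Z_b\}$ satisfies $\sum_b\langle Z_b,Z_b\rangle\leq1$, so the case $j=1$ gives $\mathbb E_x\sum_b\langle\Delta^x_b,\Delta^x_b\rangle\leq4\eps$. The case $j=2$ gives $\mathbb E_x\sum_b\langle\bar X^x_b,\bar Y^x_b\rangle\geq1-2\eps$. Since $0\leq\bar Y_b^x\leq1$, the Cauchy-Schwarz inequality yields
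\begin{align}
\val(\cG)\geq\mathbb E_x\sum_b\langle Y^{1,s_1}_b,\bar Y^x_b\rangle\geq1-2\eps-2\sqrt{q\eps}\,.
\end{align}
The right-hand side exceeds $\frac12$ if $\eps\leq\frac1{64q}$.
\end{proof}

We now build a source from a game. The sender knows a question pair and an accepted answer. The receiver holds the second player's questions in superposition and has to answer them coherently. We add two ingredients. A third branch of the superposition makes the targets for different answers orthogonal, so that the answer alone uses up the whole message. Random passwords prevent the receiver from moving amplitude between the branches.

After adding letters that are never accepted, we may assume that $q=2h^2+1$ for an integer $h\geq1$. Set
\begin{align}
y_0(x):=(0,x)\,,\qquad(w_0,w_1,w_2):=\frac1{2q}\,(4h^2,1,1)\,,
\end{align}
so that $w$ is a probability vector. For $a,a'\in\Sigma^2$ write $a\sim a'$ if they differ in exactly one position. Every $a$ has $2(q-1)=4h^2$ such neighbors. Fix signs with $\mathrm{sgn}(a,a')=-\mathrm{sgn}(a',a)$. In a space whose standard basis is labeled by the letters and by the unordered pairs of neighbors, define the unit vectors
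\begin{align}
\ket{o_0(a)}:=\frac1{2h}\sum_{a'\sim a}\mathrm{sgn}(a,a')\ket{\{a,a'\}}\,,\qquad\ket{o_1(a)}:=\ket{a_1}\,,\qquad\ket{o_2(a)}:=\ket{a_2}\,.
\end{align}
They satisfy
\begin{align}\label{eq:orth}
\sum_{j=0}^2w_j\langle o_j(a)|o_j(a')\rangle=\delta_{aa'}\,.
\end{align}
Indeed, for neighbors the term $j=0$ equals $-\frac1{2q}$ and cancels the term of the common letter. For all other $a\neq a'$ every term vanishes.

Let $P(a|x)$ be a rational distribution on $\cA_x$ for each $x$, and let $N\in\mathbb N$. The source letter is $z=(x,\theta,a)$. Here $(x,a)$ has distribution $\mu(x)P(a|x)$, and the passwords $\theta=(\theta_0,\theta_1,\theta_2)\in\{1,\dots,N\}^3$ are uniform and independent of $(x,a)$. The source $(\rho,\sigma)$ of $(\cG,P,N)$ is given by~\eqref{eq:source} with
\begin{align}\label{eq:vectors}
\ket{\xi_{z}}:=\sum_{j=0}^2\sqrt{w_j}\,\ket{y_j(x),\theta_j}\,,\qquad
\ket{\phi_{z}}:=\sum_{j=0}^2\sqrt{w_j}\,\ket{y_j(x),\theta_j}\ket{o_j(a)}\,.
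\end{align}
Both are integer vectors divided by $\sqrt{2q}$, so $\rho$ and $\sigma$ are rational. For fixed $(x,\theta)$ the vector $\xi_z$ does not depend on $a$, while the $\phi_z$ are orthonormal by~\eqref{eq:orth}. We write $H_P:=-\sum_{x,a}\mu(x)P(a|x)\log P(a|x)$, and use bold letters for strings of length $n$.

\begin{lemma}\label{lem:ach}
Let $\eta>0$. If $\cG$ has a perfect compatible strategy with $P(a|x)\leq2^\eta p(a|x)$ for all $x$ and $a$, then $r^*(\rho\|\sigma)\leq H_P+\eta$.
\end{lemma}

\begin{proof}
Let $r>H_P+\eta$ and $M=\lfloor2^{nr}\rfloor$. The parties share $M$ maximally entangled states of local dimension $d^n$ and use rejection sampling, as in remote state preparation~\cite{RSP}. The helper reads $\bs z$ and tests the transpose of $\Pi_{\bs x\bs a}=\bigotimes_i\Pi_{x_ia_i}$ on her half of each state. She sends the index of a successful test, if there is one. Each test succeeds with probability $p(\bs a|\bs x)$, so all of them fail with probability at most $\exp(-M2^{-n\eta}P(\bs a|\bs x))$. The average of this bound vanishes as $n\to\infty$ by the law of large numbers.

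After a success the receiver's half of the selected state is supported on the range of $\Pi_{\bs x\bs a}$. On each copy he applies to $\mathbb C^d$ an isometry $V_y$, controlled by the label $y$ in $S$, where
\begin{align}
V_{(0,x)}:=\sum_a\ket{o_0(a)}\otimes\Pi_{xa}\,,\qquad V_{(j,s)}:=\sum_b\ket b\otimes\Pi^{j,s}_b\quad(j=1,2)\,.
\end{align}
For $v$ in the range of $\Pi_{xa}$ we have $V_{y_j(x)}v=\ket{o_j(a)}\otimes v$ for all three $j$. Hence $\xi_z\otimes v$ is mapped to $\phi_z\otimes v$, and the output is exactly $\phi_{\bs z}$. The fidelity therefore tends to one.
\end{proof}

The converse is our main technical step. It extracts a strategy without communication from an arbitrary protocol, even one of exponentially small fidelity.

\begin{prop}\label{prop:conv}
From $q$ and a rational $\gamma>0$ one can compute $N\in\mathbb N$ and a rational $c>0$ with the following property. If $\val(\Gor)\leq1-\gamma$, then for every $P$, all $n,M\in\mathbb N$ and all $\eta>0$, the source of $(\cG,P,N)$ satisfies
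\begin{align}\label{eq:conv}
F_M(\rho^{\otimes n}\|\sigma^{\otimes n})\leq2^{-n\eta^2/(4q^2)}+\sqrt{M\,2^{-n(H_P-\eta+c)}}\,.
\end{align}
\end{prop}

\begin{proof}
Let $\cG'$ be the variant of $\Gor$ in which $j\in\{0,1,2\}$ has distribution $w$, and in which the second player has to answer a fixed letter if $j=0$. This is a projection game with $\val(\cG')\leq1-\gamma/q$. By Lemma~\ref{lem:dsv} we can compute $c$, and then $N$, such that with $\kappa:=N^{-1/4}$,
\begin{align}\label{eq:choice}
\val(\cG'^{\,n})\leq2^{-3cn}\quad\text{for all }n\,,\qquad(1+2\kappa)\big(2^{-3c/2}+\kappa\big)\leq2^{-c}\,.
\end{align}

Fix a protocol, where we take $D$ to hold a copy of $\bs z$, and let $\nu:=\Phi_{T'}$. Given $\bs z$, the message $m$ leaves $T'$ in a subnormalized state $\sqrt\nu X^m_{\bs z}\sqrt\nu$, where $\{X^m_{\bs z}\}_m$ is a POVM. Define the operators
\begin{align}\label{eq:Y}
Y^m_{\bs z}:=\bra{\xi_{\bs z}}\,\Gamma_m^\dagger\big(\proj{\phi_{\bs z}}\big)\ket{\xi_{\bs z}}\quad\text{on }T'\,,\qquad\text{which satisfy}\qquad\sum_{\bs a}Y^m_{\bs x\bs\theta\bs a}\leq1
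\end{align}
by~\eqref{eq:orth}. The state $\rho^{\otimes n}$ always passes the test $\sum_{\bs z}\proj{\bs z}\otimes\proj{\phi_{\bs z}}$. By monotonicity of the fidelity,
\begin{align}\label{eq:test}
F(\rho^{\otimes n},\tau)\leq\sum_{\bs z}P(\bs z)\sum_m\langle X^m_{\bs z},Y^m_{\bs z}\rangle\,.
\end{align}

Call $\bs z$ typical if $P(\bs a|\bs x)\leq2^{-n(H_P-\eta)}$. The variable $Z=-\log P(a|x)$ is non-negative with mean $H_P$. Moreover $\mathbb E Z^2\leq2q^2$, because $u\log^2u\leq2$ on $[0,1]$. Thus $\mathbb E\,e^{-\lambda Z}\leq\exp(-\lambda H_P+\lambda^2q^2)$ for $\lambda\geq0$. The Chernoff bound with $\lambda=\eta/(2q^2)$ shows that atypical $\bs z$ contribute at most $2^{-n\eta^2/(4q^2)}$ to~\eqref{eq:test}. For the typical ones we use the Cauchy-Schwarz inequality together with $\sum_m\langle X^m_{\bs z},X^m_{\bs z}\rangle\leq1$. Their contribution is at most
\begin{align}
\Big(2^{-n(H_P-\eta)}\sum_m\Omega_m\Big)^{1/2}\,,\qquad\Omega_m:=\mathbb E_{\bs x,\bs\theta}\sum_{\bs a}\big\langle Y^m_{\bs x\bs\theta\bs a},Y^m_{\bs x\bs\theta\bs a}\big\rangle\,.
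\end{align}
The helper has now been eliminated, much as one player is eliminated in~\cite{DSV}. It remains to show that $\Omega_m\leq2^{-cn}$.

Fix $m$ and a Stinespring isometry $V$ of $\Gamma_m$. Expand the tensor products of~\eqref{eq:vectors} as $\ket{\xi_{\bs z}}=\sum_{\bs j}\sqrt{w_{\bs j}}\ket{\mathrm{in}_{\bs j}}$ and $\ket{\phi_{\bs z}}=\sum_{\bs l}\sqrt{w_{\bs l}}\ket{\mathrm{out}_{\bs l}}$, with $\bs j,\bs l\in\{0,1,2\}^n$. Then
\begin{align}
Y^m_{\bs z}=K^\dagger K\,,\qquad K=\sum_{\bs j,\bs l}\sqrt{w_{\bs j}w_{\bs l}}\,K_{\bs l\bs j}\,,\qquad K_{\bs l\bs j}:=\bra{\mathrm{out}_{\bs l}}V\ket{\mathrm{in}_{\bs j}}\,.
\end{align}
We use the operator inequality $(\sum_\alpha Q_\alpha)^\dagger(\sum_\alpha Q_\alpha)\leq(\sum_\alpha u_\alpha)\sum_\alpha u_\alpha^{-1}Q_\alpha^\dagger Q_\alpha$, which holds for all weights $u_\alpha>0$. Choose product weights with factors $u_{jj}=w_j$ and $u_{jl}=\kappa w_l$ for $l\neq j$. The nine factors sum to $1+2\kappa$. With $J(\bs j,\bs l):=\{i:j_i\neq l_i\}$ we get
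\begin{align}\label{eq:dephase}
Y^m_{\bs z}\leq(1+2\kappa)^n\sum_{\bs j}w_{\bs j}\sum_{\bs l}\kappa^{-|J(\bs j,\bs l)|}K_{\bs l\bs j}^\dagger K_{\bs l\bs j}\,.
\end{align}

Consider two players who share the canonical purification of $\nu$, and draw $\bs x$, $\bs\theta$ and $\bs j$ independently. The first player is given $(\bs x,\bs\theta)$. She measures $\{Y^m_{\bs x\bs\theta\bs a}\}_{\bs a}$ and aborts on the remaining outcome, which is possible by~\eqref{eq:Y}. The second is given the labels $(y_{j_i}(x_i),\theta_{i,j_i})$. He applies $\Gamma_m$ to $\ket{\mathrm{in}_{\bs j}}$ and his share, and measures the output in the standard basis. For $J\subseteq\{1,\dots,n\}$ let $\pi_J$ be the probability that the first player outputs some $\bs a$ and that
\begin{itemize}
\item for $i\notin J$ with $j_i\neq0$, the last register of the $i$-th output shows the letter $a_{i,j_i}$, and
\item for $i\in J$, the $i$-th output shows a branch $l\neq j_i$ together with its password $\theta_{i,l}$.
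\end{itemize}
For fixed $\bs z$ and $\bs j$, the vectors $\ket{\mathrm{out}_{\bs l}}$ with $J(\bs j,\bs l)=J$ are orthonormal and lie in the span of the basis vectors that meet these two conditions. Inserting~\eqref{eq:dephase} in the second argument of $\Omega_m$ therefore gives
\begin{align}\label{eq:sumJ}
\Omega_m\leq(1+2\kappa)^n\sum_J\kappa^{-|J|}\pi_J\,.
\end{align}
The second player's outcome is independent of the passwords he was not given, so $\pi_J\leq N^{-|J|}$. On the other hand, fixing $\bs\theta$ and $(x_i,j_i)_{i\in J}$ leaves a strategy for $n-|J|$ instances of $\cG'$, which wins whenever the event occurs. Hence also $\pi_J\leq2^{-3c(n-|J|)}$. We bound $\pi_J$ by the geometric mean of these two estimates and conclude from~\eqref{eq:sumJ} and~\eqref{eq:choice} that
\begin{align}
\Omega_m\leq(1+2\kappa)^n\sum_J\kappa^{|J|}\,2^{-3c(n-|J|)/2}=\Big((1+2\kappa)\big(2^{-3c/2}+\kappa\big)\Big)^n\leq2^{-cn}\,.
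\end{align}
\end{proof}

\section{The Cost of Recovery is Uncomputable}\label{sec:rate}

Lemma~\ref{lem:ach} requires $P$ to be close to the answer distribution of a strategy that we do not know. We deal with this by listing all distributions on a grid. Given $\eta>0$, choose $k\in\mathbb N$ with $(2^\eta-1)k\geq q^2$. Every distribution $p$ on $\cA_x$ satisfies $\sum_a\lfloor2^\eta kp(a)\rfloor\geq2^\eta k-q^2\geq k$. Hence there is a distribution $P$ on $\cA_x$ with
\begin{align}\label{eq:grid}
kP(a)\in\mathbb Z\quad\text{and}\quad P(a)\leq2^\eta p(a)\quad\text{for all }a\,.
\end{align}
It matters here that the constants in Proposition~\ref{prop:conv} do not depend on $P$.

\begin{prop}\label{prop:list}
There is an algorithm that, given a Turing machine and a rational $r>0$, outputs a rational $\delta>0$ and a finite list of rational pure-state sources. If the machine halts, then some source on the list has $r^*<r$. Otherwise every source on the list has $E_r\geq\delta$.
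\end{prop}

\begin{proof}
Take the game from Lemma~\ref{lem:mip} and enlarge its alphabet so that $q=2h^2+1\geq2^r$. Choose a rational $\beta\in(0,\frac12]$ with $2\beta\log q\leq r/2$. Let $\cG$ play this game with probability $\beta$. Otherwise it asks a pair $\bot$ of new questions, for which all of $\Sigma^2$ is accepted. Let $N$ and $c$ be given by Proposition~\ref{prop:conv} for $\gamma=\beta/(64q)$, set $\eta:=\frac14\min\{c,r,1\}$, and choose $k$ as above.

Go through all families $(P(\cdot|x))_{x\neq\bot}$ with values in $\frac1k\mathbb Z$. Each contributes at most $r/2$ to $H_P$. As $P(\cdot|\bot)$ varies, its contribution covers the interval $[0,2(1-\beta)\log q]\supseteq[0,r]$. A search therefore finds a rational $P(\cdot|\bot)$ with
\begin{align}
r-2\eta<H_P<r-\eta\,.
\end{align}
We put the source of $(\cG,P,N)$ on the list.

Suppose that the machine halts, and let $p$ be the answer distribution of a perfect compatible strategy for the original game. By~\eqref{eq:grid}, one of the listed $P$ satisfies $P\leq2^\eta p$ for all $x\neq\bot$. Extend the strategy to $\bot$ by diagonal projections on an additional tensor factor, chosen such that $p(\cdot|\bot)=P(\cdot|\bot)$. Lemma~\ref{lem:ach} gives $r^*\leq H_P+\eta<r$.

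If the machine does not halt, then $\val(\Gor)\leq1-\gamma$ by Lemma~\ref{lem:or}. For every listed $P$ we have $H_P-\eta+c-r\geq\eta$. Thus~\eqref{eq:conv} gives $E_r\geq\min\{\eta^2/(4q^2),\eta/2\}=:\delta$.
\end{proof}

\begin{theorem}\label{thm:rate}
Fix $L>0$. Given a rational pure-state source and a rational $r$, it is undecidable whether
\begin{align}\label{eq:promise}
r^*(\rho\|\sigma)<r\qquad\text{or}\qquad E_r(\rho\|\sigma)\geq L\,,
\end{align}
under the promise that one of the two holds. The second case implies $r^*(\rho\|\sigma)\geq r+L$. In particular, no algorithm approximates the one-way entanglement-assisted cost $r^*$ within any additive constant.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:list} at rate one. Replace every source by its $r$-th tensor power, for an integer $r\geq L/\delta$. If the machine halts, then one of the new sources has $r^*<r$. Otherwise all of them have $E_r\geq L$, by~\eqref{eq:scale}. Suppose that an algorithm decides~\eqref{eq:promise}, and run it on the whole list. It reports the second case for every entry if and only if the machine does not halt. The non-halting machines would then be recursively enumerable, which is false. The bound $r^*\geq r+L$ follows from~\eqref{eq:lip}.
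\end{proof}

\section{Between the Two Sides of the Fawzi-Renner Bound}\label{sec:exp}

For the pairs $(\rho_{ABC},\rho_{BC})$ the cost is the CQMI, so Theorem~\ref{thm:rate} cannot hold for them. Below that rate, however, they are as general as arbitrary pairs.

Given $\rho_{RO}$, $\sigma_{RS}$ and $N\in\mathbb N$, let $\chi_{UU'}:=\frac1N\sum_{u=1}^N\proj{uu}$ be a uniform key together with a copy. We set
\begin{align}
B:=RU_1U_2\,,\qquad A_0:=U_2'\,,\quad C_0:=SU_1'\,,\qquad A_1:=OU_1'\,,\quad C_1:=\mathbb C\,,
\end{align}
as well as $A:=A_0\oplus A_1$ and $C:=C_0\oplus C_1$. Define states $\omega^e$ on $A_eBC_e$ and their mixture by
\begin{align}\label{eq:omega}
\omega^0:=\sigma_{RS}\otimes\chi_{U_1U_1'}\otimes\chi_{U_2U_2'}\,,\qquad
\omega^1:=\rho_{RO}\otimes\chi_{U_1U_1'}\otimes\chi_{U_2}\,,\qquad
\omega_{ABC}:=\tfrac12\big(\omega^0+\omega^1\big)\,.
\end{align}
Turning $\omega^0_{BC}$ into $\omega^1_{ABC}$ amounts to turning $\sigma$ into $\rho$. Each of the other three transitions requires a key that the receiver does not have.

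\begin{prop}\label{prop:embed}
Let $\rho_R=\sigma_R$, $r\geq0$, $t\in(0,1)$ and $E:=E_r(\rho\|\sigma)$. Then
\begin{align}\label{eq:embed}
2-tr-2\log\Big(2^{-(1-t)E/2}+3\cdot2^{r/2}N^{-t/2}\Big)\ \leq\ E_r(A;B|C)_\omega\ \leq\ 2+E\,.
\end{align}
In particular, $E_r(A;B|C)_\omega\to2+E$ as $N\to\infty$.
\end{prop}

\begin{proof}
We purify $\omega$ as $2^{-1/2}\sum_e\ket{\psi^e}$, where $\psi^e$ purifies $\omega^e$ and includes a copy of $e$ in the purifying system. Both parties can then read the string $\bs e$. If it is all zero, they run a protocol for $(\rho^{\otimes n},\sigma^{\otimes n})$, and the receiver outputs the result and his keys in $(A_1C_1)^n$. This case has probability $2^{-n}$, and $\omega^{\otimes n}\geq2^{-n}(\omega^1)^{\otimes n}$. The fidelity is therefore at least $4^{-n}$ times that of the protocol, which proves the upper bound.

For the lower bound take any protocol for $\omega^{\otimes n}$ with $M\leq2^{nr}$, and dilate it, including the shared state, to an isometry $V$. By Uhlmann's theorem its root fidelity equals $2^{-n}|\sum_{\bs e,\bs f}\bra{\psi^{\bs f}}QV\ket{\psi^{\bs e}}|$ for some contraction $Q$ between the purifying systems. The vector $V\psi^{\bs e}$ purifies the output of the same protocol on the input $\omega^{\bs e}_{BC}$. Applying Uhlmann's theorem to each term gives
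\begin{align}\label{eq:patterns}
\sqrt{F_M(\omega_{ABC}^{\otimes n}\|\omega_{BC}^{\otimes n})}\leq2^{-n}\sum_{\bs e,\bs f}\sqrt{F_M(\omega^{\bs f}_{ABC}\|\omega^{\bs e}_{BC})}\,.
\end{align}

Suppose that $(e_i,f_i)\neq(0,1)$ at exactly $k$ positions. There are $\binom nk3^k$ such terms, and we bound each in two ways. First, the target contains copies of $k$ keys that are independent of the receiver's input. Without a message he guesses them with probability $N^{-k}$, so that $F_M\leq2^{nr}N^{-k}$ by Lemma~\ref{lem:basic}. Second, the input is the tensor product of $\sigma^{\otimes(n-k)}$ with a state whose purification could be shared in advance, and the target has the corresponding $\rho^{\otimes(n-k)}$ as a marginal. Hence
\begin{align}
F_M(\omega^{\bs f}_{ABC}\|\omega^{\bs e}_{BC})\leq F_M\big(\rho^{\otimes(n-k)}\big\|\sigma^{\otimes(n-k)}\big)\leq2^{kr-(n-k)E}\,.
\end{align}
The last step is trivial for $k=n$, and otherwise follows from~\eqref{eq:fekete} and~\eqref{eq:lip} at the rate $r'=nr/(n-k)$. We insert the geometric mean of the two bounds, with weights $t$ and $1-t$, into~\eqref{eq:patterns}. The right-hand side is then at most
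\begin{align}
2^{-n}\,2^{ntr/2}\sum_{k=0}^n\binom nk\big(3\cdot2^{r/2}N^{-t/2}\big)^k\big(2^{-(1-t)E/2}\big)^{n-k}\,,
\end{align}
and the binomial theorem gives~\eqref{eq:embed}. For the limit let $N\to\infty$ and then $t\to0$.
\end{proof}

At $r=0$ this says that $4F(A;B|C)_\omega\to F(\rho\|\sigma)$. For states with equal marginals, the generalized FoR of~\cite{BT} is thus a limit of the original one.

\begin{theorem}\label{thm:exp}
The one-way entanglement-assisted exponent has the following properties, even when $B$ is classical.
\begin{enumerate}
\item[(i)] For every fixed rational $r>0$, the function $\rho_{ABC}\mapsto E_r(A;B|C)_\rho$ is not computable.
\item[(ii)] Fix $L>2$. Given a rational $\rho_{ABC}$ and a rational $r$, it is undecidable whether $E_r(A;B|C)_\rho\leq2$ or $E_r(A;B|C)_\rho\geq L$, under the promise that one of the two holds.
\end{enumerate}
\end{theorem}

\begin{proof}
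The left-hand side of~\eqref{eq:embed} increases with $E$. Given rational $r,\delta>0$, we can therefore compute $t$ and $N$ such that
\begin{align}
E_r(\rho\|\sigma)\geq\delta\ \implies\ E_r(A;B|C)_\omega\geq2+\delta/2\,,\qquad
r^*(\rho\|\sigma)<r\ \implies\ E_r(A;B|C)_\omega\leq2\,.
\end{align}
For a rational pure-state source, $\omega$ is rational and $B$ is classical. Apply this construction to the list of Proposition~\ref{prop:list}. Computing all exponents up to $\delta/5$ would decide whether the machine halts, which proves~(i). For~(ii) apply it to the list from the proof of Theorem~\ref{thm:rate}, with an integer gap of at least $2L$. If the machine halts, then some entry has exponent at most $2$. Otherwise all entries have exponent at least $L$. We conclude as in that proof.
\end{proof}

Upper bounds that converge to $E_r$ can be enumerated by trying all protocols and using~\eqref{eq:fekete}. The obstruction thus lies in the converse bounds. Call a function \emph{lower semicomputable} if an algorithm enumerates rational numbers whose supremum is its value.

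\begin{corollary}\label{cor:conv}
Let $\underline E(\rho,r)\leq E_r(A;B|C)_\rho$ be any lower semicomputable bound. For every $L>2$ there are rational $\rho_{ABC}$ and $r$ with $\underline E(\rho,r)\leq2$ and $E_r(A;B|C)_\rho\geq L$.
\end{corollary}

\begin{proof}
Otherwise a machine would fail to halt exactly when $\underline E>2$ on the whole list constructed for~(ii). This condition is recursively enumerable.
\end{proof}

The corollary applies to the R\'enyi CQMI formula of~\cite[Theorem 1.2]{GBT}. That formula is a lower bound on $E_r$, since its protocols have more resources. It is also lower semicomputable. Indeed, it is a supremum over $s$ of $-2\log\|K\|_s-sr$, where $K$ is explicit and $\|\cdot\|_s$ is a complex interpolation norm between two SDP norms in finite dimension. Such a norm is an infimum over a countable family of explicit analytic functions~\cite[Lemma 4.2.3]{BL}. Hence the ratio of $E_r$ to the non-signalling exponent is unbounded.

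\section{Optimizing over the Conditioning System}\label{sec:squash}

For a state $\rho_{ABW}$, let $\mathcal N$ range over all channels from $W$ to finite-dimensional systems $C$, and set
\begin{align}
I^\downarrow(\rho):=\inf_{\mathcal N}I(A\!:\!B|C)_{\mathcal N(\rho)}\,,\qquad F^\downarrow(\rho):=\sup_{\mathcal N}F(A;B|C)_{\mathcal N(\rho)}\,.
\end{align}
The first quantity is the quantum intrinsic information, an upper bound on the distillable key~\cite{CEHHOR}. For pure $\rho_{ABW}$, the numbers $\frac12I^\downarrow$ and $-\frac12\log F^\downarrow$ are the squashed entanglement~\cite{CW} and the geometric squashed entanglement~\cite{SW} of $\rho_{AB}$. Neither definition bounds the dimension of $C$. The next two results show that this is a real obstacle for the CQMI only.

\begin{theorem}\label{thm:intrinsic}
The function $I^\downarrow$ is not computable, even when $A$, $B$ and $W$ are all classical. In particular, no computable function of $\rho_{ABW}$ and $\eps$ bounds the dimension of $C$ that is needed to come within $\eps$ of the infimum.
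\end{theorem}

\begin{proof}
Let $\cG$ be the game from Lemma~\ref{lem:mip} and let $P(\cdot|x)$ be a rational distribution on $\cA_x$ for each $x$. Let $W=(x,a)$ have distribution $\mu(x)P(a|x)$. For a uniform $j\in\{1,2\}$ put $y:=y_j(x)$ and $b:=a_j$. Label the values of $x$, and those of $y$, by distinct elements of $\mathbb Z_\ell$. Draw $u\in\mathbb Z_\ell$ and $t\in\{1,2,3\}$ uniformly and independently. Both $A$ and $B$ contain $t$. For $t=1$ they also contain $u$ and $u+x$, respectively, for $t=2$ they contain $u$ and $u+y$, and for $t=3$ both contain $(y,b)$.

A channel on $W$ prepares arbitrary states $\nu_{xa}$ on $C$. Since $I(u:u+x|C)=\log\ell-H(x|C)$, and likewise for $y$, we find
\begin{align}
I(A\!:\!B|C)=\log3+\tfrac13\big(2\log\ell-H(x)\big)+\tfrac13\Theta\,,\qquad\Theta:=I(x\!:\!C)+H(b|yC)\,.
\end{align}
An algorithm for $I^\downarrow$ would thus compute $\inf\Theta$.

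We claim that $\val(\Gor)\geq1-\Theta-\sqrt\Theta$. Let $\nu_x:=\sum_aP(a|x)\nu_{xa}$ and $\nu:=\mathbb E_x\nu_x$. Since the min-entropy is at most the von Neumann entropy, there are measurements on $C$, depending on $y$, that guess $b$ with probability at least $2^{-H(b|yC)}\geq1-\Theta$~\cite{KRS}. The players share a purification of $\nu$, and the second uses these measurements. On question $x$, the first applies the Uhlmann isometry towards $\sum_a\sqrt{P(a|x)}\ket a\ket{\nu_{xa}}$, where $\ket{\nu_{xa}}$ purifies $\nu_{xa}$, and measures $a$. The average error in trace distance is $\mathbb E_x\sqrt{1-F(\nu_x,\nu)}\leq\sqrt{I(x\!:\!C)}$, because $1-F$ is at most the relative entropy. This proves the claim.

Set $\gamma:=1/(64q)$. If the machine does not halt, then Lemma~\ref{lem:or} gives $\inf\Theta\geq\gamma^2/4$ for every $P$. If it halts, pick $P$ according to~\eqref{eq:grid} with $\eta=\gamma^2/8$, and let $\nu_{xa}:=\Pi_{xa}/\tr[\Pi_{xa}]$ whenever $P(a|x)>0$. Then $H(b|yC)=0$. Moreover $\nu_x\leq2^\eta\,1/d$, so that $I(x\!:\!C)\leq\eta$. Computing $\inf\Theta$ for the finitely many $P$ on the grid would therefore decide the halting problem. Finally, a computable dimension bound would allow us to compute $I^\downarrow$ by searching a net of channels.
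\end{proof}

If $C$ is required to be classical as well, then $d_C=d_W$ suffices~\cite{CRW}. So quantum processing strictly lowers the intrinsic information of some classical distributions.

For the FoR, let $A_1,\dots,A_k$ be copies of $A$, and define
\begin{align}\label{eq:fk}
f_k(\rho):=\max_{\mathcal M_{W\to A_1\cdots A_k}}\sqrt{F\big(\tau_{BAA_1\cdots A_{k-1}},\,\tau_{BA_1A_2\cdots A_k}\big)}\,,\qquad\tau:=\mathcal M(\rho_{ABW})\,,
\end{align}
where the systems are matched in the order in which they are listed. Both arguments are linear in the Choi matrix of $\mathcal M$. Hence $f_k$ is an SDP, in the same way as the FoR itself~\cite{BT}.

\begin{theorem}\label{thm:geom}
For every $\rho_{ABW}$ and $k\geq1$,
\begin{align}
\cos\Big(\frac\pi{k+2}\Big)\,f_k(\rho)\leq\sqrt{F^\downarrow(\rho)}\leq f_k(\rho)\,,
\end{align}
and the lower bound is achieved with $d_C\leq(k+1)d_A^k$. In particular, $F^\downarrow$ and the geometric squashed entanglement are computable.
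\end{theorem}

\begin{proof}
For the upper bound we iterate the recovery map, as in~\cite{LW}. Given $\mathcal N$ and $\Gamma_{C\to AC}$, let $\mathcal M$ apply $\mathcal N$, then apply $\Gamma$ repeatedly to produce $A_1,\dots,A_k$, and discard $C$. Write $\rho'=\mathcal N(\rho)$. The channel that applies $\Gamma$ another $k-1$ times and discards $C$ maps $\rho'_{ABC}$ to the first argument in~\eqref{eq:fk}, and $\Gamma(\rho'_{BC})$ to the second. The bound follows from monotonicity of the fidelity.

For the lower bound take an optimal $\mathcal M$ and put $C:=\bigoplus_{j=0}^kA^{\otimes j}$. The channel $\mathcal N$ applies $\mathcal M$ and, with probability $p_j$, keeps $A_1\cdots A_j$ in the $j$-th summand. On a summand $j\geq1$, the recovery map outputs the first factor as $A$ and stores the others in summand $j-1$. On summand $0$ it is arbitrary. In summand $j-1$ the target then equals $p_{j-1}\tau_{BAA_1\cdots A_{j-1}}$, and the recovered state is at least $p_j\tau_{BA_1\cdots A_j}$. These two marginals of $\tau$ arise from the arguments in~\eqref{eq:fk} by discarding the last $k-j$ factors. Therefore
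\begin{align}
\sqrt{F^\downarrow(\rho)}\geq f_k(\rho)\sum_{j=1}^k\sqrt{p_{j-1}p_j}\,.
\end{align}
The sum equals $\cos\frac\pi{k+2}$ for the top eigenvector of the path graph, $\sqrt{p_j}\propto\sin\frac{(j+1)\pi}{k+2}$.
\end{proof}

\section{Conclusion}

Without communication, the optimal recovery of many copies of a state is described by a single SDP~\cite{BT}. We have shown that a one-way message of any positive rational rate, combined with entanglement, makes the corresponding exponent uncomputable (Theorem~\ref{thm:exp}). For general pairs of states even the optimal rate is uncomputable, and this happens already for a memoryless source with one sender and one receiver (Theorem~\ref{thm:rate}). No formula over auxiliary systems of computably bounded size, and no hierarchy of SDP converses, can capture these quantities in general.

The proof of Proposition~\ref{prop:conv} uses that the helper measures before hearing from the receiver. It does not decide whether several rounds of free backward communication attain the non-signalling exponent, a question raised in~\cite{GBT}. Corollary~\ref{cor:conv} shows that a single backward message after decoding does not. Likewise, the proof of Theorem~\ref{thm:intrinsic} uses randomness that is hidden from $W$. It therefore does not reach pure $\rho_{ABW}$, and we do not know whether the squashed entanglement is computable.

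\end{document}
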